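# Learning a hidden graph under any prior: when about one extra query per edge suffices

Claude

*Autonomous unpublished manuscript*

**Abstract** An edge-detecting query reveals whether a vertex set contains an edge of a hidden graph $G$. For every $\varepsilon>0$ and every positive probability distribution $P$ on a family of labeled graphs, we give a deterministic adaptive algorithm that identifies $G$ with at most $\log(1/P(G))+(1+\varepsilon)m+\min\{m,C\theta\}+C$ queries. Here $m$ is the unknown number of edges, $\theta$ is the number of independent sets needed to cover the non-edges, and $C$ depends only on $\varepsilon$. For each graph, some $P$ forces $\log(1/P(G))+m+\theta-1$ queries. Thus the excess over the information bound can be brought arbitrarily close to one query per edge, under all priors, exactly when $\theta=o(m)$. Only queries are counted, not running time.

**Keywords** Combinatorial search · Graph learning · Group testing · Information-theoretic bound

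## 1 Introduction

Let $\mathcal G$ be a known family of graphs on $[n]=\{1,\dots,n\}$, and let $G\in\mathcal G$ be hidden. An *edge-detecting query* asks whether a set $S\subseteq[n]$ is *positive*, that is, contains both ends of an edge of $G$. The aim is to determine $G$ with few queries, each chosen after seeing the earlier answers. The model comes from genome sequencing, where one experiment shows whether a pool contains two adjacent fragments [12]. Throughout, $m$ is the number of edges of $G$, which is not given to the algorithm, and logarithms have base 2.

For the family of all graphs, Angluin and Chen [1] obtained the bound $12m\log n$, and Chang, Fu and Shih [4] obtained $m\log n+10m+3n$. For subgraphs of a known graph with $M$ edges, the case $m=1$ was treated by Damaschke [6] and Triesch [18]. Johann [14] showed that $m(\lceil\log(M/m)\rceil+7)$ queries suffice when $m$ is known, and her result is still the benchmark quoted in recent work [17]. See [5,13] for unknown $m$. Hamiltonian cycles, matchings, stars and cliques have algorithms of their own [3,12].

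These settings can be studied together by fixing a *prior*, a positive probability distribution $P$ on $\mathcal G$. By Kraft's inequality, every algorithm has a prior for which it spends at least $\log(1/P(G))$ queries on each $G$. We ask how closely a given prior can be matched, and call the number of queries minus $\log(1/P(G))$ the *excess*. For uniform $P$, this is the distance from the counting bound $\log|\mathcal G|$. The model for such results is Fredman's theorem [9] that a permutation from any known set $\Gamma$ can be sorted with $\log|\Gamma|+2n$ comparisons. For classical group testing on an arbitrary family $\mathcal F$ of $d$-sets, Vorobyev [19], improving on [11], obtained $\log|\mathcal F|+2\sqrt{d\log|\mathcal F|}+O(d)$ tests.

Let $\theta(G)$ be the least number of independent sets of $G$ such that every non-adjacent pair lies in one of them. Let $\chi(G)$ and $\omega(G)$ be the chromatic and clique numbers, and put
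$$\mu_C(G)=\min\{m,\ C\theta(G),\ C\chi(G)^2,\ \omega(G)^C\}.$$
We prove that for every $\varepsilon>0$ there is a constant $C$ such that, under any prior,
$$\log\frac1{P(G)}+(1+\varepsilon)m+\mu_C(G)+C$$
queries suffice (see Sect. 3). For graphs of bounded clique number the excess is therefore at most $(1+\varepsilon)m+O(1)$. On the other hand, for every graph some prior forces excess $m+\theta(G)-1$ (see Sect. 2). One choice of $P$ gives $m\log n+3n+O(1)$ queries for all graphs, so the term $10m$ in [4] can be replaced by a constant.

As in [1,4], we partition the vertices into independent sets and learn the bipartite graphs between them. Locating the two ends of an edge separately can lose one query for each end. To avoid the second loss, we run many searches side by side, suspend each shortly before it ends, and finish them jointly. That joint searching can save rounding losses goes back to Chang and Hwang [2].

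## 2 Lower bound

The lower bound is the usual certificate argument.

**Theorem 2.1** *Suppose that $\mathcal G$ contains $G$ and all graphs obtained from it by deleting one edge. Then every algorithm for $\mathcal G$ receives at least $m$ positive answers when $G$ is hidden. If $\mathcal G$ also contains all graphs obtained by adding one edge, the algorithm receives at least $\theta(G)$ negative answers as well.*

*Proof* A query distinguishes $G$ from $G-e$ only if $e$ is the sole edge of $G$ inside it. Hence different edges need different positive queries. A query distinguishes $G$ from $G+e$ only if it is independent in $G$ and contains $e$. Hence the negative queries cover all non-adjacent pairs. □

Give $G$ probability $1/2$ and spread the rest over all other graphs on $[n]$, where $n\ge2$. Every algorithm then has excess at least $m+\theta(G)-1$ on $G$. So the coefficient of $m$ cannot be less than 1, and an excess of $(1+o(1))m$ under all priors requires $\theta(G)=o(m)$. This condition can fail: two disjoint copies of $K_t$ have $m=t^2-t$ and $\theta=t^2$.

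## 3 Learning a general graph under a prior

We begin with a method of accounting and some basic routines. A *candidate* is a member of $\mathcal G$ consistent with all answers so far. A property is *known* if all candidates have it. The algorithm keeps a positive weight $w(H)$ on each candidate $H$, initially $P(H)$, and may change these weights. If $t$ queries have been made and $\mathcal C$ is the set of candidates, put
$$\Phi=t+\log\frac{w(\mathcal C)}{w(G)}.$$
The *cost* of a procedure is the increase of $\Phi$ during it, which may be negative. Initially $\Phi=\log(1/P(G))$, and always $\Phi\ge t$. Hence the excess is at most the total cost.

Let $f(S)$ be the fraction of the current weight carried by candidates in which $S$ is positive. Querying $S$ costs $\log(2f(S))$ if the answer is positive, and $\log(2-2f(S))$ otherwise. In particular, a query costs at most 1.

Given sets $S_1\subseteq\dots\subseteq S_r$, the *index* of a candidate is the least $i$ for which $S_i$ is positive, or $r+1$ if there is none. Part (b) below uses the Gilbert–Moore code [10], and part (c) adapts the ordering argument of [18].

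**Lemma 3.1**

(a) *Suppose that the indices which occur are assigned disjoint dyadic intervals $J_i\subseteq[0,1)$, in increasing order. Then the index $i$ of $G$ can be found with at most $\log(1/|J_i|)$ queries.*

(b) *The index of $G$ can always be found at cost at most 2.*

(c) *Let $X,Y$ be disjoint sets, each known to be independent. At cost at most 1, we can find a vertex of $X$ with a neighbor in $Y$, or learn that there is none.*

*Proof* (a) Start with $[0,1)$ and repeatedly pass to the half containing $J_i$. While the current interval contains several assigned intervals, each lies in one of its halves. Thus at most one query $S_j$ determines the correct half.

(b) Let $p_i$ be the weight fraction of index $i$. Lay out consecutive intervals of lengths $p_i$. Each nonempty one contains a dyadic interval of length at least $p_i/4$. By (a), the cost is at most $\log(4/p_i)+\log p_i=2$.

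(c) Order $X$ greedily. Choose $x_i$ to maximize the weight fraction $p_i$ of candidates in which $x_i$ has a neighbor in $Y$ and $x_1,\dots,x_{i-1}$ have none. Then $p_1\ge\dots\ge p_r$, where $r=|X|$. Let $p_{r+1}$ be the remaining fraction, and take $S_i=Y\cup\{x_1,\dots,x_i\}$.

Round each nonzero $p_i$ down to a power of 2. Place intervals of these lengths consecutively from 0, except that the interval for $r+1$ ends at 1. They are disjoint, and they are dyadic because the lengths placed from 0 do not increase. By (a), the cost is at most $\log(2/p_i)+\log p_i=1$. □

We use (c) in two ways. Between two disjoint known independent sets, we can find an edge at cost at most 2, or learn at cost at most 1 that none exists. Also, all $d$ neighbors of a vertex in a known independent set $I$ can be found at cost at most $d+1$, and at most $d$ if $d=|I|$.

The next lemma removes random choices, in the manner of pessimistic estimators [16].

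**Lemma 3.2** *Let $\pi$ be a random element of a finite set. Let $\psi,b$ be real functions with $\mathbb E\,2^{\psi(H,\pi)}\le2^{b(H)}$ for every candidate $H$. Without making a query, we can fix a value of $\pi$ and change the weights at cost at most $b(G)-\psi(G,\pi)$.*

*Proof* Put $w'(H)=w(H)2^{\psi(H,\pi)-b(H)}$. Since $\mathbb E\,w'(\mathcal C)\le w(\mathcal C)$, some value of $\pi$ gives $w'(\mathcal C)\le w(\mathcal C)$. Choose that value. □

We now turn to the bipartite case. Fix an integer $k\ge16$ and the constants
$$L=k^3,\quad D=10k^3,\quad \Lambda=2^{3k}k^5,\quad Q=8k\Lambda DL^2,\quad \lambda=2^{24D^2},\quad N=k\lambda(Q+D).$$
We write $O_k(1)$ for a bound depending only on $k$.

A *task* is a vertex set $R$ to be searched for an edge. It may carry a *focus*, which is a subset known to be positive. The task is *ripe* if, under the current weights, some $T\subseteq R$ has $|T|\le k$ and $f(T)\ge\frac12+\frac1k$. On a task that is not ripe, the procedure NARROW makes one query, as follows.

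1. If there is no focus and $f(R)<\frac12$, query $R$. A negative answer *closes* the task. A positive answer makes $R$ the focus.
2. Otherwise choose a set $S'$ with $f(S')\ge\frac12$. If there is no focus, take $S'=R$. If the focus is $S$, take $S'\subseteq S$ with $|S'|\le\frac45|S|$. Query an inclusion-minimal $T\subseteq S'$ with $f(T)\ge\frac12$. A positive answer makes $T$ the focus.

**Lemma 3.3** *NARROW is well defined. Apart from a closing query, its calls on a task that starts without a focus cost at most $23/k$ in total, whatever other queries and changes of weights occur between them.*

*Proof* If a task is not ripe, its focus $S$ has more than $k$ vertices. Split $S$ into four parts of size at least $|S|/5$. Every edge in $S$ avoids at least two parts. By averaging, deleting some part leaves a set $S'$ with $f(S')\ge\frac12$.

A positive answer in case 1 and a negative answer in case 2 cost at most 0. Consider a positive answer in case 2. If $|T|\le k$, then $f(T)<\frac12+\frac1k$ and the cost is at most $3/k$. This happens at most once, since the task is ripe afterwards.

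If $|T|=s>k$, every edge in $T$ lies in $s-2$ of the sets $T\setminus\{v\}$. By minimality,
$$(s-2)f(T)\le\sum_{v\in T}f(T\setminus\{v\})<s/2,$$
so the cost is at most $\log\frac{s}{s-2}\le4/s$. Each successive value of $s$ is at most $4/5$ of the previous one, so these costs sum to at most $20/k$. □

Until the end of Theorem 3.6, let $X,Y$ be disjoint known independent sets, and let a *pair* have one end in each. A *hub* of a candidate $H$ is a vertex of degree greater than $D$ in $H[X\cup Y]$.

The next procedure finishes a search without confirming the edge. It returns a pair $e$ and a positive set $W\supseteq e$, called its *witness*. We say that $e$ is *clean* if it is the only edge in $W$, *heavy* if it is not clean and contains a hub, and *stray* otherwise. These types are defined for each remaining candidate. The algorithm need not know the type in $G$.

**Lemma 3.4** *Given $Q$ disjoint ripe tasks in $X\cup Y$, there is a procedure JOINT-SEARCH that either eliminates a candidate at cost at most 0, or returns a pair from one of the tasks together with a witness. In the second case its cost is at most*
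$$1+\frac3k+\begin{cases}0&\text{if the pair is clean in }G,\\ 2k&\text{if it is heavy in }G,\\ -3k&\text{if it is stray in }G.\end{cases}$$

*Proof* Normalize the total weight to 1. Let $T_1,\dots,T_Q$ be sets showing that the tasks are ripe, and divide them into $L$ equal groups. Independently for each group, choose one of its sets uniformly, and then one of the at most $k^2$ pairs in that set uniformly.

Suppose that a fraction $\alpha$ of the sets $T_i$ are positive in a candidate. Some chosen pair is then an edge with probability at least
$$1-\exp(-\alpha L/k^2)\ge\alpha(1-\exp(-k))\ge\alpha-\frac1{4k},$$
where the first inequality uses concavity. The weighted mean of $\alpha$ is at least $\frac12+\frac1k$.

Call a candidate *bad* if a non-hub in one chosen pair is adjacent to a vertex of another chosen pair. A non-hub has at most $D$ neighbors in $X\cup Y$, and each is selected in another group with probability at most $L/Q$. Thus each candidate is bad with probability at most $2DL^2/Q=1/(4k\Lambda)$.

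Let $p$ be the weight of the candidates in which some chosen pair is an edge, and let $\beta$ be the weight of the bad candidates. Then $\mathbb E(p-\Lambda\beta)\ge\frac12+\frac1{2k}$. We can therefore fix the pairs so that
$$p\ge\frac12+\frac1{2k},\qquad \beta\le\frac1{2\Lambda}.$$

Order the pairs greedily as $e_1,\dots,e_L$, with $e_i$ maximizing the weight $p_i$ of candidates that contain $e_i$ and no earlier pair. The $p_i$ do not increase and sum to $p$. Let $r$ be least with $p_1+\dots+p_r\ge\frac12$. Then $Lp_r\ge1/(2k)$, so $p_i\ge1/(2k^4)$ for $i\le r$.

For $i\le r$, let $a_i$ be the power of 2 with $p_i/2\le a_i<p_i$. The sum $a_1+\dots+a_{r-1}$ is less than $\frac12$, and both numbers are multiples of $a_r$. Hence consecutive intervals of lengths $a_1,\dots,a_r$ fit in $[0,\frac12)$ and are dyadic. Assign $[\frac12,1)$ to index $r+1$, and apply Lemma 3.1(a) to the sets $S_i=e_1\cup\dots\cup e_i$.

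If the index is $r+1$, one query has removed at least half the weight, at cost at most 0. If it is $i\le r$, return $e_i$ with witness $S_i$. The remaining candidates in which $e_i$ is clean have weight at most $p_i$. In any other remaining candidate, $S_{i-1}$ is independent, so some edge joins an end of $e_i$ to $S_{i-1}$. In particular, every candidate in which $e_i$ is stray is bad.

Now multiply the weight of a candidate by $1/(2k^5)$ if $e_i$ is heavy in it, and by $2^{3k}$ if $e_i$ is stray in it. The new total weight is at most
$$p_i+\frac1{2k^5}+\frac{2^{3k}}{2\Lambda}\le\Big(1+\frac2k\Big)p_i.$$
At most $\log(2/p_i)$ queries were made. So the cost is at most $1+3/k$ minus the logarithm of the factor applied to $G$. Finally, $\log(2k^5)\le2k$. □

To obtain disjoint tasks, give the vertices of $X\cup Y$ independent uniform labels $\pi(v)\in\mathbb Z_N$. Let $X_i$ and $Y_j$ be the label classes, and call each set $X_i\cup Y_j$ a *cell*.

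For a candidate $H$, let $H'$ be $H[X\cup Y]$ with its hubs deleted. Let $\xi_1$ be the largest number of edges of $H'$ lying in any $QN$ cells. Let $\xi_2$ be the number of edges of $H'$ that meet another edge of $H'$ in the same cell. Put $\xi(H,\pi)=\xi_1+\xi_2$.

**Lemma 3.5** *If $H$ has $m'$ edges between $X$ and $Y$, then $\mathbb E\,2^{\xi(H,\pi)}\le2^{N^2+m'/k}$.*

*Proof* Fix a collection of $QN$ cells. If a largest matching of $H'$ in these cells has size $\nu$, they contain at most $2D\nu$ edges of $H'$. A given matching of size $\nu$ lies in them with probability $(Q/N)^\nu$. Summing over collections and matchings gives
$$\mathbb E\,4^{\xi_1}\le2^{N^2}(1+\lambda Q/N)^{m'}.$$

The graph $H'$ has at most $Dm'$ paths with two edges, and at most $2D^2$ of them contain any one vertex. Take a maximal vertex-disjoint collection of such paths, each lying in a cell. If it has $\nu$ members, then $\xi_2\le12D^2\nu$. Each path lies in a cell with probability $1/N$, independently for disjoint paths. Hence
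$$\mathbb E\,4^{\xi_2}\le(1+\lambda/N)^{Dm'}.$$
The claim follows from the Cauchy–Schwarz inequality and the choice of $N$. □

Step 3 below needs, on a set of size $s$, a family of subsets with the following property: for each element and any at most $k$ others, some member contains that element and avoids the others. This is the standard cover-free property [7]. Random subsets of density $1/(k+1)$ and a union bound give such a family with $O(k^2\log(s+2))\le s/k+O_k(1)$ members.

The algorithm keeps a list of pairs. A vertex is *saturated* when it belongs to $k$ listed pairs.

---

**Algorithm 1** LEARN-BIPARTITE

**Step 1** Fix the labels by Lemma 3.2, with $\psi=\xi$ and the bound of Lemma 3.5.

**Step 2** For each $s\in\mathbb Z_N$ in turn, open the $N$ disjoint tasks $X_i\cup Y_{i+s}$, omitting saturated vertices. While at least $Q$ tasks are open, do the following.

- If an open task is not ripe, apply NARROW to it.
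- Otherwise apply JOINT-SEARCH to $Q$ open tasks. If it returns a pair, list the pair as *provisional*, delete its ends from its task, and discard that task's focus.

When fewer than $Q$ tasks are open, abandon them and pass to the next $s$.

**Step 3** As long as an edge joins a vertex of $X$ in no listed pair to an unsaturated vertex of $Y$, find one and list it.

Then take a family as above on the vertices of $X$ that occur in the list. For each member $B$, repeatedly find and list an edge between the unsaturated vertices of $B$ and the unsaturated vertices of $Y$ having no listed partner in $B$, until none exists.

**Step 4** For each saturated vertex, find all its edges that are neither listed nor already found.

**Step 5** Treat each provisional pair $e$, with witness $W$, in turn. Query the other undetermined pairs in $W$ individually, stopping as soon as an edge of $W$ other than $e$ is known. If there is no such edge, conclude that $e$ is an edge. Otherwise query $e$ if it is still undetermined.

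---

**Theorem 3.6** *Let $X,Y$ be disjoint known independent sets, with $m'$ edges of $G$ between them. LEARN-BIPARTITE identifies these edges at cost at most $(1+31/k)m'+C_1$, where the positive integer $C_1$ depends only on $k$.*

*Proof* Step 2 terminates, since each operation eliminates a candidate, closes a task, creates or shrinks a focus, or lists a new pair. No vertex ever belongs to more than $k$ listed pairs.

We claim that after Step 3 every unlisted edge $xy$, with $x\in X$, has a saturated end. Suppose not. By the first part of Step 3, $x$ lies in the ground set of the family. Some member $B$ contains $x$ and none of the fewer than $k$ listed partners of $y$. The last search for $B$ would then have found an edge, a contradiction.

Thus Step 4 leaves only provisional pairs undetermined. Step 5 determines them correctly, because witnesses are positive.

Let $c,v,u$ be the numbers of clean, heavy and stray provisional pairs. Let $\sigma$ and $\tau$ be the numbers of edges found in Steps 3 and 4. Then $c+\sigma+\tau\le m'$, and the list has length $\ell=c+v+u+\sigma$.

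A task is restarted without a focus once for each provisional pair it supplies. By Lemmas 3.3 and 3.4, Step 2 costs at most
$$3N^2+(1+26/k)(c+v+u)+2kv-3ku.$$
The family in Step 3 has at most $\ell/k+O_k(1)$ members, and there are at most $2\ell/k$ saturated vertices. By Lemma 3.1(c), Steps 3 and 4 cost at most
$$2\sigma+\tau+3\ell/k+O_k(1).$$
In Step 5, each negative answer concerns a different provisional pair that is not clean. Positive answers occur only while treating a pair that is not clean, at most twice for each. So this step costs at most $3(v+u)$. Together, Steps 2–5 cost at most
$$(1+29/k)m'+\sigma+(2k+6)v+(6-3k)u+O_k(1).\tag{1}$$

It remains to bound $\sigma$. Let $h\le2m'/D$ be the number of hubs of $G$. At most $kh$ listed pairs contain a hub, so $v\le kh$.

Consider an edge listed in Step 3 that contains no hub. Its ends were unsaturated throughout Step 2, so both entered the task of its cell. Either that task was abandoned, or the edge meets a provisional pair of the same cell. Fewer than $QN$ tasks were abandoned, so the first case accounts for at most $\xi_1$ edges. Meeting a clean pair without a hub accounts for at most $\xi_2$ edges. There are at most $u+kh$ other provisional pairs, and each meets at most $2k$ listed edges. Therefore
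$$\sigma\le\xi(G,\pi)+kh+2k(u+kh).$$

Substitute this in (1). The coefficient of $u$ becomes $6-k<0$, and the terms in $v$ and $h$ total at most $(4k+7)kh\le5k^2h\le m'/k$. Step 1 costs at most $N^2+m'/k-\xi(G,\pi)$. Adding these bounds proves the theorem. □

We will pay $C_1$ for every two independent sets in a partition of the vertices. The next lemma produces a partition with enough negative cost to cover this.

**Lemma 3.7** *For every integer $A\ge2$, there is a procedure that partitions $[n]$ into some number $K\ge1$ of known independent sets, possibly empty, and a set $Z$ with $|Z|<AK$. Its cost is at most*
$$\frac{176m}k-\frac{AK^2}{8k}+56Ak.$$

*Proof* We make attempts with $j=k,2k,3k,\dots$ colors. For a coloring $\pi:[n]\to[j]$, scan each color class in increasing order. Keep a vertex unless it has a kept neighbor in its class, in which case reject it. The attempt fails, and stops, as soon as $Aj$ vertices are rejected. Let $\rho(H,\pi)\le Aj$ be the number of rejections for a candidate $H$.

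A rejected vertex has a smaller neighbor of the same color. Let $d^-(x)$ be the number of smaller neighbors of $x$ in $H$. Exposing a uniform random coloring in increasing order gives
$$\mathbb E\,16^{\rho}\le\prod_x\big(1+15d^-(x)/j\big)\le2^{22|E(H)|/j}.$$
Fix $\pi$ by Lemma 3.2, with $\psi=4\rho$ and $b(H)=\min\{4Aj,\,22|E(H)|/j\}$. Carry out the scan by Lemma 3.1(b). Each application finds the next rejected vertex or finishes a class. The attempt thus costs at most $b(G)+2j-2\rho$.

A failed attempt costs at most $b(G)-Aj$. This is at most $-Aj/2$ when $Aj^2\ge44m$, and at most $-Aj/2+4Aj$ always. The sum of $4Aj$ over the multiples $j$ of $k$ with $Aj^2<44m$ is at most $176m/k$.

Some attempt succeeds, at the latest when $Aj>n$. Let the first success have $j=K$, and let $Z$ be its set of rejected vertices. This attempt costs at most $5AK$. The total is at most
$$\frac{176m}k-\frac{AK(K-k)}{4k}+5AK.$$
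The lemma follows from $\frac{21}4K\le\frac{K^2}{8k}+56k$. □

The set $Z$ is handled directly. Removing maximal independent sets one after another follows Lovász's argument for clique covers [15].

**Lemma 3.8** *For every integer $a\ge2$ and every set $Z$ of $z$ vertices, $G[Z]$ can be identified at cost at most*
$$|E(G[Z])|+2z^2/a+z+\mu_{a^4}(G).$$

*Proof* Split $Z$ into $a$ nearly equal groups and query every two vertices of a group, at cost at most $z^2/(2a)$. From each group, remove independent sets of size $a$ for as long as possible. The set $U$ of all remaining vertices has independence number less than $a^2$.

Treat the removed sets in turn. For each such set $I$, find the neighbors in $I$ of every vertex in $U$ or in a later set. This costs at most one per edge, plus $z^2/a$.

Next build a maximal independent set $I\subseteq U$ greedily. One use of Lemma 3.1(c) for each vertex either finds a neighbor in the current $I$ or lets the vertex join $I$. Then find all other neighbors in $I$ of each vertex of $U\setminus I$. Delete $I$ and repeat on the remaining vertices.

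We pay at most one for each edge and one for each vertex. We also pay one whenever a remaining vertex outside $I$ has both a neighbor and a non-neighbor in $I$. The number of these last payments is at most the number of edges of $G[U]$, and also at most its number of non-edges.

An independent set covers fewer than $a^4$ non-edges of $G[U]$, so there are at most $a^4\theta(G)$ of them. Their number is also at most $|U|^2\le a^4\chi(G)^2$. Finally, the Erdős–Szekeres bound [8] says that a graph with clique number at most $\omega$ and independence number at most $\alpha$ has fewer than $\binom{\omega+\alpha}{\alpha}\le(\omega+1)^\alpha$ vertices. If $m>0$, then $\omega(G)\ge2$, and hence $|U|^2\le\omega(G)^{4a^2}\le\omega(G)^{a^4}$. So the last payments total at most $\mu_{a^4}(G)$. □

We can now prove the main result.

**Theorem 3.9** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For every $n$, every family $\mathcal G$ of graphs on $[n]$ and every prior $P$ on $\mathcal G$, a deterministic adaptive algorithm identifies each $G\in\mathcal G$ with at most*
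$$\log\frac1{P(G)}+(1+\varepsilon)m+\mu_C(G)+C$$
*edge-detecting queries. The algorithm is given only $\varepsilon$, $\mathcal G$ and $P$.*

*Proof* Choose an integer $k\ge\max\{16,208/\varepsilon\}$, and put
$$C_2=C_1+kC_1^2,\qquad A=8k(C_2+3),\qquad C=A^8.$$
Lemma 3.7 gives $K$ independent sets and a set $Z$, at cost at most
$$176m/k-(C_2+3)K^2+56Ak.$$

Apply Lemma 3.8 with $a=A^2$, and let $m_Z$ be the number of edges of $G[Z]$. Since $|Z|<AK\le K^2+A^2$, this costs at most
$$m_Z+3K^2+A^2+\mu_C(G).$$

The graph $G[Z]$ is now known. Color it optimally. Any two color classes are joined by an edge, so there are at most $\sqrt{2m}+1$ classes. Apply LEARN-BIPARTITE to every two of the $K$ independent sets, and to each of these sets with each color class of $Z$. This identifies all remaining edges in at most $K^2+K\sqrt{2m}$ calls. Since $C_1K\sqrt{2m}\le m/k+kC_1^2K^2$, these calls cost at most
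$$(1+31/k)(m-m_Z)+m/k+C_2K^2.$$

When the three bounds are added, the terms in $K^2$ cancel. The total cost is at most $(1+208/k)m+\mu_C(G)+56Ak+A^2$, and $56Ak+A^2\le C$. □

**Corollary 3.10**

(a) *For every $\varepsilon>0$ there is a $C$ such that a hidden subgraph $G$ of any known graph with $M$ edges can be identified, without knowledge of $m$, with at most $\log\binom Mm+(1+\varepsilon)m+\mu_C(G)+C$ queries. In particular, $m\log n+3n+O(1)$ queries suffice for the family of all graphs on $[n]$.*

(b) *Let $r\to\infty$, and let $\mathcal G_r$ be families of graphs with at most $r$ edges. Suppose that, uniformly over $\mathcal G_r$, we have $\theta=o(r)$, or $\chi=o(\sqrt r)$, or $\omega=r^{o(1)}$. Then $\log|\mathcal G_r|+(1+o(1))r$ queries suffice. The coefficient 1 of $r$ cannot be lowered, even for families of matchings.*

*Proof* (a) Take $P(G)$ proportional to $1/\big((m+1)(m+2)\binom Mm\big)$. These numbers sum to less than 1. Apply Theorem 3.9 with $\varepsilon/2$, and enlarge $C$ to absorb $2\log(m+2)-\varepsilon m/2$. For $M=\binom n2$, take $\varepsilon=0.01$ and use $\mu_C(G)\le m$. For $m\ge1$,
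$$\log\binom Mm+2.01m\le m\log n+m\log\frac{2^{1.01}\mathrm e\,n}{m}\le m\log n+2^{1.01}n\log\mathrm e\le m\log n+3n.$$

(b) Use the uniform prior. For each fixed $\varepsilon$, the hypothesis gives $\mu_C(G)+C=o(r)$, and $\varepsilon$ is arbitrary. For sharpness, take a matching with $r$ edges together with its $r$ one-edge deletions. This family has $r+1$ members and needs $r$ queries by Theorem 2.1. □

## 4 Conclusion

Under any prior, the excess can be held to $(1+\varepsilon)m+C\theta(G)+C$ with $C$ depending only on $\varepsilon$, while for each graph some prior forces $m+\theta(G)-1$. The same algorithm improves the bounds of [3,4] for graphs of known topology. The table compares them for large $n$, with the two middle rows as reported in [4].

| | Hamiltonian cycles | Perfect matchings |
|---|---|---|
| Counting lower bound | $n\log n-1.45n$ | $\frac n2\log n-0.73n$ |
| Chang, Fu and Shih [4] | $n\log n+13n$ | $\frac n2\log n+8n$ |
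| Chang et al. [3] | $n\log n+10n$ | $\frac n2\log n+4n$ |
| Corollary 3.10(b) | $n\log n-0.44n$ | $\frac n2\log n-0.22n$ |

Our constant $C$ is very large, so these improvements are asymptotic. The algorithm also keeps a weight for every candidate, and we make no claim of polynomial running time. We do not know whether $C\theta(G)$ can be replaced by $\theta(G)$, which would match Theorem 2.1 up to $\varepsilon m+O_\varepsilon(1)$ for every graph.
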